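# An Average-Case Perspective on the Bi-objective Cable-Trench Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-objective cable-trench problem can have exponentially many non-dominated points. In experiments on random graphs, however, Löhken and Stiglmayr found that their number falls as the graph becomes denser. We ask how many non-dominated points a random instance has.

For $n$ vertices, density $p\ge 5\log n/n$ and uniform costs in $\{1,\dots,K\}$, we prove that the number has order $K/p$ whenever $n\le K/p\le n^2/\log n$. In this range its order is inversely proportional to the density and does not depend on $n$. The effect is caused by the integrality of the costs. For larger $K/p$, and for continuous costs, the order lies between $n^2/\log n$ and $n^2$ at all these densities. For continuous costs only $O(n\log^3n)$ points are supported, so the classical single-objective problem misses almost all compromise solutions.

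*Keywords: multi-objective optimization, cable-trench problem, random graphs, unsupported solutions, smoothed analysis*

## 1 Problem Formulation

### 1.1 Bi-Objective Cable-Trench Problem

A rooted spanning tree can rarely be both a minimum spanning tree and a shortest path tree. Khuller et al. (1995) study how well one tree can approximate both. The cable-trench problem (CTP) of Vasko et al. (2002) minimizes a weighted sum of the two costs, and Löhken and Stiglmayr (2023) treat them as separate objectives.

**Definition 1.1 (BCTP).** Let $G=(V,E)$ be a connected graph on $n$ vertices with root $v_0$ and edge costs $c(e)>0$. The *depth* $d_T(v)$ of $v$ in a spanning tree $T$ is the cost of the path from $v_0$ to $v$ in $T$. The bi-objective cable-trench problem minimizes the *trench cost* and the *cable cost*,
$$c_\tau(T)=\sum_{e\in T}c(e),\qquad c_\gamma(T)=\sum_{v\in V}d_T(v).$$

An outcome $(c_\tau,c_\gamma)$ is *non-dominated* if no other outcome is at most as large in both coordinates. Its trees are then *efficient*. The non-dominated set is denoted by $Y_N$. Its *supported* part $Y_{SN}$ consists of the outcomes that minimize the CTP objective
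$$F_R=c_\gamma+R\,c_\tau$$
for some $R>0$. We also regard $F_R$ as a linear form on the outcome plane. The distance from $v_0$ to $v$ in $G$ is $d(v)$.

Löhken and Stiglmayr give an instance with an unsupported point, and a windmill graph for which $|Y_N|$ is exponential. Their experiments use random graphs with at most 100 vertices and costs between 1 and 100. There $|Y_N|$ decreases with the density, which they attribute to shortest paths in dense graphs having few edges.

Probabilistic bounds on non-dominated sets are known for other problems. For $k$ binary variables and two objectives, Beier and Vöcking (2004) and Beier et al. (2023) obtain a tight smoothed bound of order $k^2$. See Brunsch and Röglin (2015) for more objectives. The quadratic lower bound uses deterministic, exponentially growing weights. Brunsch et al. (2014) prove a linear lower bound for spanning trees with two random objectives. They choose edge-dependent distributions that plant independent binary choices in the graph.

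These results require independent objectives, whereas both objectives of the BCTP use the same random coefficients. For random complete graphs, the weights of the minimum spanning tree and of the shortest path tree are known (Frieze, 1985; van der Hofstad et al., 2007). We know of no earlier estimate of the number of compromises between them.

### 1.2 Random Instances

The following model idealizes the test instances of Löhken and Stiglmayr.

**Definition 1.2.** In $\mathcal G(n,p,K)$, every pair of the $n$ vertices is joined independently with probability $p$. Costs are independent and uniform on $\{1,\dots,K\}$. For $K=\infty$ they are uniform on $[0,1]$. We put $Q=K/p$, and $Y_N=\emptyset$ if the graph is disconnected.

The parameters may depend on $n$. We write $X=O_P(a)$ if for every $\xi>0$ there is a constant $C$ such that $\Pr(X\le Ca)\ge1-\xi$ for all large $n$. The notations $\Omega_P$ and $\Theta_P$ are analogous, and *whp* means with probability tending to one. The letters $C$ and $\alpha$ denote positive constants that may change from line to line. Paths are simple, and the length of a path is its cost.

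Section 2 states the results and proves the upper bounds. Section 3 finds a windmill with linearly many blades inside a random instance. Section 4 counts the non-dominated points that these blades generate.

## 2 Theoretical Results

### 2.1 Cardinality of the Non-dominated Set

**Theorem 2.1.** *Let $p\ge5\log n/n$ and $n\le Q\le\infty$. In $\mathcal G(n,p,K)$,*
$$|Y_N|=\Omega_P\big(\min\{Q,\;n^2/\log n\}\big)\qquad\text{and}\qquad |Y_N|=O_P\big(\min\{Q,\;n^2\}\big).$$
*In particular, $|Y_N|=\Theta_P(K/p)$ if $n\le K/p\le n^2/\log n$.*

In the latter range, a positive proportion of the integers between the two lexicographic optima thus occur as trench costs of non-dominated points.

**Theorem 2.2.** *Let $p\ge5\log n/n$ and $K=\infty$. Then $|Y_{SN}|=O_P(n\log^3n)$. Hence the supported points form a fraction $O_P(\log^4n/n)$ of $Y_N$.*

Some lower restriction on $Q$ is necessary in Theorem 2.1.

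**Example 2.3.** Let $Q^2\le n/(2\log n)$. A given vertex has no path to $v_0$ consisting of two edges of cost 1 with probability $(1-Q^{-2})^{n-2}=o(1/n)$. So whp a breadth-first tree of the edges of cost 1 minimizes both objectives, and $|Y_N|=1$.

### 2.2 Density and Cost Range

We first show that, up to scaling, $p$ and $K$ matter only through $\lambda=n/Q\in[0,1]$.

In the *$\lambda$-model* the graph is complete. Its costs are independent exponential variables of mean $n$, rounded up to $\Lambda=\lambda\mathbb Z$. Let $\nu$ be $\lambda$ times counting measure on $\Lambda$. For $\lambda=0$ there is no rounding, $\Lambda=\mathbb R$, and $\nu$ is Lebesgue measure. We use the following facts.

- An interval of length $x$ has $\nu$-measure between $x-\lambda$ and $x+\lambda$.
- The law of a cost is at most $\nu/n$, and $\Pr(c(e)>t)\ge e^{-t/n}$ for $t\ge0$.
- Costs are memoryless: for $0\le t\in\Lambda$, the law of $c(e)-t$ given $c(e)>t$ is that of $c(e)$.

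**Lemma 2.4.** *Under the assumptions of Theorem 2.1, multiply the costs of $\mathcal G(n,p,K)$ by $np/K$, or by $np$ if $K=\infty$. The resulting instance can be coupled with the $\lambda$-model so that whp both have the same non-dominated set.*

*Proof.* No efficient tree contains an edge of cost greater than $\max_vd(v)$. Indeed, suppose that such an edge joins $v$ to its parent. Give every vertex on a shortest path to $v$ its predecessor as new parent. No depth increases, the expensive edge disappears, and the new edges cost at most $d(v)$ in total.

For $\lambda=0$, Janson (1999) shows that whp all shortest paths from $v_0$ have length at most $(2+o(1))\log n$ and at most $(e+o(1))\log n$ edges. Rounding adds at most 1 per edge. Thus in the $\lambda$-model whp
$$\max_vd(v)\le\ell:=5\log n.\tag{1}$$
This event is determined by the edges of cost at most $\ell$. When it holds, so is $Y_N$.

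Delete all edges of cost above $\ell\le np$ in both models. For one pair of vertices, the two cost laws give $(0,\ell]$ mass $O(\ell/n)$ and agree there up to a factor $1+O(\ell/n)$. Their squared Hellinger distance is therefore $O(\ell^3/n^3)$. Summing over all pairs gives $o(1)$, so the truncated instances can be coupled to agree whp. ∎

For continuous costs the density thus has asymptotically no influence on the law of $|Y_N|$. From now on we work in the $\lambda$-model, unless stated otherwise. All estimates are uniform in $\lambda\in[0,1]$.

Put $\beta=\log(1+\lambda)/\lambda\in[\log2,1]$, with $\beta=1$ for $\lambda=0$. Let $N(t)$ be the number of vertices with $d(v)\le t$.

**Lemma 2.5.**

(a) *Some shortest path tree has trench cost $O_P(n)$.*

(b) *There is a random variable $\Gamma=O_P(1)$ such that $N(t)\ge e^{\beta t}/\Gamma$ for all $0\le t\in\Lambda$ with $e^{\beta t}\le n$.*

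*Proof.* Let $Z(t)=\sum_v(t-d(v))_+=\int_0^tN(s)\,ds$, and run Dijkstra's algorithm. For $\lambda>0$, each vertex not reached by time $t\in\Lambda$ is reached at time $t+\lambda$ independently with probability $1-e^{-\lambda N(t)/n}$. For $\lambda=0$ it is reached at rate $N(t)/n$.

As in the epidemic construction of Sellke (1983), we may therefore generate the distances from independent exponential variables $E_v$ of mean $n$, for $v\neq v_0$, by
$$d(v)=\min\{t\in\Lambda:Z(t)\ge E_v\}.$$
Then $N(t)=H(Z(t))$ for $0\le t\in\Lambda$, where $H(x)=1+|\{v:E_v\le x\}|$.

The variable $H(x)$ has mean at least $x-x^2/(2n)$ and variance at most $x$. Apply Chebyshev's inequality at the points $x=k^4$, with deviations proportional to $k^3$, and use monotonicity between them. This yields $1\le\Gamma_0=O_P(1)$ such that for $1\le x\le n$,
$$H(x)\ge x(1-\varepsilon(x)),\qquad\varepsilon(x)=\Gamma_0x^{-1/4}+x/(2n).$$
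On $I=[(4\Gamma_0)^4,n/2]$ we have $\varepsilon\le1/2$. Since $H$ is nondecreasing and at least 1, there is $\Gamma_1=O_P(1)$ with
$$H(x)\ge\min\{x,n\}/\Gamma_1\qquad\text{for all }x\ge0.\tag{2}$$

(a) Choose each parent uniformly among the possible predecessors on shortest paths. Given all distances, the parent of $v$ is uniform on $\{u:d(u)<d(v)\}$, by lack of memory. So the parent edge has conditional mean cost $Z(d(v))/N(d(v)-)$.

For $\lambda>0$ this equals $\lambda+Z(t)/H(Z(t))$ with $t=d(v)-\lambda$, and $Z(t)<E_v$. For $\lambda=0$ it equals $E_v/H(E_v-)$. By (2), both are at most $1+\Gamma_1(1+E_v/n)$. The sum over $v$ is $O_P(n)$, and the conditional Markov inequality proves (a).

(b) Since $Z(t)\ge t$, the process $Z$ passes $(4\Gamma_0)^4$ by time $O_P(1)$. Concavity gives $\log(1+\lambda(1-\varepsilon))\ge(1-\varepsilon)\beta\lambda$. So while $Z\in I$, its logarithm grows by at least $\beta(1-\varepsilon(Z))\ge\beta/2$ per unit time.

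In particular $Z$ grows geometrically during this period. The $\nu$-integral of $\varepsilon(Z(t))$ over the period is therefore bounded by an absolute constant. Hence $Z(t)\ge\min\{e^{\beta t}/\Gamma_2,n/2\}$ after time $O_P(1)$, with $\Gamma_2=O_P(1)$. Now use (2), and $N(t)\ge1$ for earlier times. ∎

### 2.3 Upper Bounds

The next proof follows the winner–loser argument of Beier et al. (2023). Monotonicity replaces their independence assumption.

**Theorem 2.6.** *Let $G=(V,E)$ be any connected graph with independent positive costs whose laws are at most $\phi\nu$. The expected number of non-dominated points with trench cost at most $W$ is at most $1+\phi|E|W$. In particular, costs in $[0,1]$ with densities at most $\phi$ give $\mathbb E|Y_N|\le1+\phi|E|(n-1)$.*

*Proof.* Let $\mathcal A_t$ be the event that one non-dominated point has trench cost at most $t$ and another has trench cost in $(t,t+\varepsilon]$. If $\lambda>0$, take $\varepsilon=\lambda$.

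Fix an edge $e$ and all other costs. Let $a_e$ be the least cable cost of a tree that avoids $e$ and has trench cost at most $t$. It does not depend on $c(e)$. For $c(e)=z$, let $g_e(z)$ be the least trench cost of a tree that contains $e$ and has cable cost below $a_e$. Empty minima are infinite.

Increasing $z$ shrinks the latter family of trees and raises all their trench costs. So $g_e(z')\ge g_e(z)+z'-z$ for $z'>z$. Any two values $z$ with $g_e(z)\in(t,t+\varepsilon]$ thus differ by less than $\varepsilon$, and
$$\Pr\big(g_e(c(e))\in(t,t+\varepsilon]\big)\le\phi\varepsilon.$$

On $\mathcal A_t$, let $T^*$ minimize $c_\gamma$ subject to $c_\tau\le t$, and let $T$ minimize $c_\tau$ subject to $c_\gamma<c_\gamma(T^*)$. For $e\in T\setminus T^*$ we have $a_e=c_\gamma(T^*)$ and $g_e(c(e))=c_\tau(T)\in(t,t+\varepsilon]$. Hence $\Pr(\mathcal A_t)\le\phi|E|\varepsilon$. Sum over consecutive intervals. If $\lambda=0$, let $\varepsilon\to0$ and use Fatou's lemma. ∎

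*Proof of the upper bound in Theorem 2.1.* No non-dominated point has larger trench cost than a shortest path tree. By Lemma 2.5(a), the largest trench cost in $Y_N$ is therefore $O_P(n)$. Theorem 2.6 with $\phi=1/n$ gives $|Y_N|=O_P(n^2)$. For $\lambda>0$ the trench costs are distinct multiples of $\lambda$, so also $|Y_N|=O_P(n/\lambda)=O_P(Q)$. ∎

### 2.4 Supported Points

We use an isolation estimate of the kind developed by Beier and Vöcking (2006).

*Proof of Theorem 2.2.* Here $\lambda=0$. Almost surely no three non-dominated points are collinear. To see this, take distinct trees $T_0,T_1,T_2$ and regard
$$W_i=c_\tau(T_i)-c_\tau(T_0),\qquad D_i=c_\gamma(T_i)-c_\gamma(T_0)$$
as linear forms in the costs. Collinearity has positive probability only if $W_1D_2=W_2D_1$ identically. The forms $W_1,W_2$ are not proportional, so then $D_1=\sigma W_1$ for a constant $\sigma$. The coefficient of an edge in $T_1\setminus T_0$ shows that $\sigma>0$. Thus one of $T_0,T_1$ dominates the other.

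It remains to count the values of $R$ at which the minimizer $T_R$ of $F_R$ changes. For fixed $R$ it is almost surely unique. We work on the event (1), so efficient trees only use edges of cost at most $\ell$. Whp any two costs differ by at least $n^{-4}$. Then $T_R$ is the minimum spanning tree for all $R\ge n^7$, since that tree has cable cost at most $n^2\ell$.

For fixed $R$, put
$$\Delta_e=\min_{T\not\ni e}F_R(T)-\min_{T\ni e}F_R(T).$$
As a function of $c(e)$ it has slope at most $-(1+R)$. So the expected number of edges with $\Delta_e\in[0,z]$ is at most $nz/(2(1+R))$.

Suppose that $j=|T_R\setminus T_{R+\varepsilon}|\ge1$. Then
$$F_R(T_{R+\varepsilon})-F_R(T_R)\le\varepsilon\big(c_\tau(T_R)-c_\tau(T_{R+\varepsilon})\big)\le\varepsilon j\ell.$$
Let $k$ be the power of two with $k\le j<2k$. At least $k$ edges then have $\Delta_e\in[0,2k\varepsilon\ell]$. For each $k$, this has probability at most $n\varepsilon\ell/(1+R)$ by Markov's inequality.

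Sum over the $O(\log n)$ values of $k$ and over $R\in\varepsilon\mathbb N$ up to $n^7$, and let $\varepsilon\to0$. On the above events, the expected number of changes is $O(n\ell\log^2n)$. ∎

## 3 Windmill Structure of Random Instances

In the windmill of Löhken and Stiglmayr, all blades meet at the root, so each can be optimized separately. In a random instance, the effect of a local change depends on the depths of the neighboring vertices, and these vary from tree to tree. We first find linearly many vertices whose depth is the same in all relevant trees. They will play the role of the root.

### 3.1 Anchor Vertices

Call a tree $T$ *nearly supported* if $F_R(T)\le\min F_R+2$ for some $R\in[1,2]$. We use the same term for the points of any finite subset of the outcome plane, with the minimum taken over that subset.

Let $\theta\ge2$ be a constant. Let $h$ be the largest element of $\Lambda$ with $e^{\beta h}\le e^{-2\theta}n$, and $h_1$ the smallest with $h_1\ge h+\theta$. Put
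$$g(t)=\theta+(h-t)/2,\qquad B=\{v:d(v)\le h_1\},\qquad U=V\setminus B.$$

**Definition 3.1.** A vertex $v$ is an *anchor* if $h-\theta\le d(v)\le h$ and there is a shortest path $P$ from $v_0$ to $v$ on which every vertex $x\ne v_0$, with predecessor $x^-$, satisfies:

1. $2c(x^-x)+2\le g(d(x))$.
2. $P[v_0,x]$ is the only path from $v_0$ to $x$ of length at most $d(x)+g(d(x))$.

Let $A$ be the set of anchors. Since $t+g(t)\le h_1$ for $t\le h$, it is determined by $B$ and the costs inside $B$.

**Lemma 3.2.** *In a nearly supported tree, every anchor $v$ has depth $d(v)$.*

*Proof.* Otherwise let $x$ be the first vertex of $P$ whose path in the tree is not $P[v_0,x]$. Make $x^-$ its parent. This gives a tree, because the tree path of $x^-$ avoids $x$. The cable cost falls by more than $g(d(x))$, and the trench cost rises by at most $c(x^-x)$. So $F_R$ falls by more than 2 for every $R\in[1,2]$, a contradiction. ∎

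**Lemma 3.3.** *For every $\xi>0$ there are $\theta$ and $\kappa\in(0,1)$ such that, for large $n$, with probability at least $1-\xi$ we have $|A|\ge\kappa n$ and $|U|\ge n/2$.*

*Proof.* Let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$, and let $\mu=\sum_{k\ge0}\nu_+^{*k}$. The expected number of paths from a given vertex with length in a set $S$ is at most $\mu(S)$. If a different end vertex is also prescribed, it is at most $\mu(S)/n$.

For $\lambda>0$ and $j\geq1$, the mass of $\mu$ at $j\lambda$ is $\lambda(1+\lambda)^{j-1}$. For $\lambda=0$ its density on $(0,\infty)$ is $e^t$. Hence
$$\mu([0,t])\le e^{\beta t},\qquad\mu(dt)\le\delta_0(dt)+e^{\beta t}\nu_+(dt).$$

We bound the expected number of non-anchors with $d(v)\le h$. Constants $C$ in this proof are absolute. Vertices with $d(v)<h-\theta$ contribute at most $e^{\beta h-\beta\theta}$. For any other non-anchor $v$, fix a shortest path $P$.

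Suppose that condition 1 fails at $x$, and put $s=d(x^-)$. Then $c(x^-x)>(g(s)-2)/3$. The expected number of such paths is at most
$$\int_{[0,h]}\mu(ds)\int_{r>(g(s)-2)/3}\nu(dr)\,e^{\beta(h-s-r)}\le Ce^{\beta h}\int_{[0,h]}e^{-\beta s-\beta g(s)/3}\mu(ds)\le Ce^{\beta h-\beta\theta/3}.$$

Suppose that condition 2 fails at $x$ because of a path $P'$. Let $x_1$ be the vertex where $P'$ first leaves $P$. Let $x_2$ be the next vertex of $P'$ on $P$. Then $x_2$ follows $x_1$ on $P$, and $P'[x_1,x_2]$ shares no edge with $P$.

Moreover, $P'[v_0,x_2]$ has length at most $d(x_2)+g(d(x_2))$. If $x_2$ does not follow $x$ on $P$, this holds because the rest of $P'$ has length at least $d(x)-d(x_2)$ and $g$ is decreasing. Otherwise it holds because $t+g(t)$ is increasing.

Write $s=d(x_1)$ and $r=d(x_2)-d(x_1)$. The expected number of these configurations is at most
$$\iint_{s+r\le h}e^{\beta(h-s-r)}\,\frac{e^{\beta(r+g(s+r))}}n\,\mu(ds)\mu(dr)\le\frac{Ce^{\beta\theta}}n\int_{[0,h]}e^{2\beta(h-s)}\mu(ds)\le Ce^{\beta h-\theta}.$$

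Altogether, the expected number of non-anchors with $d(v)\le h$ is at most $Ce^{\beta h-\theta/5}$. By Lemma 2.5(b), $N(h)\ge\alpha e^{\beta h}$ with probability at least $1-\xi/3$, where $\alpha$ does not depend on $\theta$. Also $\mathbb E|B|\le e^{\beta h_1}\le e^{1-\theta}n$. For large $\theta$, Markov's inequality now shows that with probability at least $1-\xi$ both $|B|\le n/2$ and
$$|A|\ge\alpha e^{\beta h}/2\ge\alpha e^{-2\theta-1}n/2.\qquad∎$$

### 3.2 Blades

For $q\in U$, define the *residual cost* of an edge $qx$ by
$$\hat c(qx)=c(qx)-(h_1-d(x))_+.$$
Given $B$ and the costs inside $B$, the residual costs are independent and have the original cost law, by lack of memory. If $x$ is the parent of $q$ in a tree, then the edge costs at least $\hat c(qx)$, and $q$ has depth at least $h_1+\hat c(qx)$.

Put $M=2\theta+1$ and $L=M+30$. Every anchor $u$ satisfies $h_1-d(u)\le M$. Define
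$$\psi(x)=L\quad(x\in A),\qquad\psi(x)=\max\Big\{L,\min_{u\in A}c(ux)\Big\}\quad(x\notin A).$$

**Definition 3.4.** A *blade* consists of four edges $uz,\ zv,\ vz',\ z'u'$. Here $u,u'$ are anchors, possibly equal, and the *inner vertices* $z,v,z'\in U$ are distinct, with $z<z'$ in a fixed order. We require
$$a:=\hat c(zu),\ a':=\hat c(z'u')\in(0,10],\qquad b:=c(zv),\ b':=c(z'v)\in(M+10,M+20],$$
and $\hat c(qx)>\psi(x)$ for every other edge $qx$ with $q\in\{z,v,z'\}$.

The inner vertices form a component of the graph of edges of cost at most $L$ in $U$, and they determine the blade. Distinct blades therefore have disjoint inner vertices.

**Lemma 3.5.** *There is $\kappa'>0$, depending on $\theta$ and $\kappa$, such that whp the event of Lemma 3.3 implies that there are at least $\kappa'n$ blades.*

*Proof.* For a fixed set $S$ of at least $\kappa n$ vertices, the variables $\min_{u\in S}c(ux)$, $x\notin S$, are independent. Each is at most 1 plus an exponential variable of mean at most $1/\kappa$, so its exponential moment at $\kappa/2$ is below 4. Their sum exceeds $6n/\kappa$ with probability at most $4^ne^{-3n}$. A union bound over all $S$ shows that whp
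$$\sum_x\psi(x)\le(L+6/\kappa)n.\tag{3}$$

Condition on $B$ and its internal costs. This determines $\psi$ on $B$, and we may assume that its sum over $B$ satisfies (3). Call $q\in U$ a *tip* if $\hat c(qx)>\psi(x)$ for all $x\in B$. Call it a *link* if this holds with exactly one exception, which is an anchor $u$ with $\hat c(qu)\le10$.

The types of different vertices are independent. A vertex is a tip with probability at least $e^{-L-6/\kappa}$, and a link with probability at least $\alpha\kappa e^{-L-6/\kappa}$. So whp there are linearly many of each type. Whp we also have $\psi\le\sqrt n$ on $U$.

Now condition on all edges meeting $B$, which determines $\psi$. By (3), two given links and a given tip form a blade with probability at least $\alpha/n^2$. The expected number of blades is thus at least $\alpha n$.

For distinct overlapping triples, these events exclude each other. For disjoint triples, both are intersections of conditions on single edges, and they share nine edges. Each condition on a shared edge holds with probability $1-O(n^{-1/2})$. So the joint probability is at most $1+o(1)$ times the product. Chebyshev's inequality completes the proof. ∎

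Let $\mathcal T'$ be the set of spanning trees in which every anchor has depth $d(u)$ and, for each blade, the edges at the inner vertices are exactly $uz$, $u'z'$ and one of $zv$, $z'v$.

**Lemma 3.6.** *Every efficient, nearly supported tree belongs to $\mathcal T'$.*

*Proof.* The anchors have the required depths by Lemma 3.2. In an efficient tree, no vertex has an alternative parent that offers both a cheaper edge and a smaller depth. Such a parent could not be a descendant, and switching to it would improve both objectives.

The anchor $u$ offers $z$ an edge of cost at most $M+10$ and a depth of at most $h_1+10$. Every other edge at $z$ has residual cost above $M+10$. Hence $u$ is the parent of $z$, and likewise $u'$ is the parent of $z'$.

Next, $z$ offers $v$ an edge of cost at most $M+20$ and a depth of at most $h_1+L$. All edges at $v$ outside the blade have residual cost above $L$. So the parent of $v$ is $z$ or $z'$.

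Finally, suppose that $x\notin\{z,v,z'\}$ has a parent $q\in\{z,v,z'\}$. Its depth exceeds $h_1+c(qx)$, so it is not an anchor. Since $c(qx)>\psi(x)$, some anchor offers it a cheaper edge. That anchor has depth at most $h$, so it also offers a smaller depth. This is a contradiction. ∎

**Corollary 3.7.** *Let $Y'$ be the outcome set of $\mathcal T'$. A point that is non-dominated and nearly supported in $Y'$ belongs to $Y_N$.*

*Proof.* For $R\in[1,2]$, the minimizers of $F_R$ over all trees lie in $\mathcal T'$ by Lemma 3.6. So the point is nearly supported among all outcomes. If it were dominated, an efficient tree dominating it would be nearly supported too, and would lie in $\mathcal T'$. ∎

Replacing $zv$ by $z'v$ in the $j$-th blade changes the outcome by
$$X_j=(w_j,\;w_j+s_j),\qquad w_j=b'-b,\quad s_j=a'-a.$$
If there are $m$ blades, $Y'$ is therefore a translate of the Minkowski sum
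$$Y_0+\{0,X_1\}+\dots+\{0,X_m\}.\tag{4}$$
Here $Y_0\ne\emptyset$ is the outcome set of those trees on the non-inner vertices in which every anchor has depth $d(u)$.

Changing the four costs of each blade within their ranges affects none of $B$, $A$, $Y_0$, $\psi$ and the list of blades. For $\psi$, note that $\psi(z)=\psi(z')=L$ throughout. Condition on $B$, the list of blades and all other costs. The $4m$ values $a,a',b,b'$ are then independent, and each has the cost law conditioned on its range.

Each range has length 10, and its overlap with a shift by at most 6 has $\nu$-measure at least 3. So the pairs $(w_j,s_j)$ are i.i.d. in $[-10,10]^2$, and for absolute constants $C,\alpha$,
$$\text{their law is at most }C\,\nu\otimes\nu,\text{ and at least }\alpha\,\nu\otimes\nu\text{ on }[-6,6]^2.\tag{5}$$

## 4 Counting Non-dominated Points

The set $Y_0$ encodes the rest of the instance, and we have no control over its shape. We therefore prove a bound that holds for every $Y_0$.

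**Theorem 4.1.** *Let $Y_0$ be finite and nonempty, and let the i.i.d. pairs $(w_j,s_j)\in[-10,10]^2$ satisfy (5). The number of non-dominated, nearly supported points of (4) is*
$$\Omega_P\left(\frac m{\lambda+(\log m)/m}\right)$$
*as $m\to\infty$, uniformly in $Y_0$ and $\lambda\in[0,1]$.*

We first count points in a unit window of trench costs next to one supported point. Then we find linearly many disjoint windows.

### 4.1 A Single Window

Fix $R\in[1,2]$. We use coordinates $(w,\rho)$, the differences in trench cost and in $F_R$ from a minimizer of $F_R$.

Let $S_0\subset\mathbb R\times[0,\infty)$ be finite and contain the origin. Let the *items* $(w_i,\rho_i)\in\Lambda\times[0,\infty)$ be i.i.d. Assume that for all $r\ge0$ and all measurable $x:[-1,1]\to[0,2]$,
$$\Pr(\rho_i\le r)\le C(r+\lambda),\qquad\Pr\big(|w_i|\le1,\ \rho_i<x(w_i)\big)\ge\alpha\int_{[-1,1]}(x(w)-\lambda)_+\,\nu(dw).\tag{6}$$
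Put $S_k=S_0+\sum_{i\le k}\{0,(w_i,\rho_i)\}$ and
$$f_k(t)=\min\{\rho+R(t-w):(w,\rho)\in S_k,\ w\le t\}.$$
Then $f_k(t)-Rt$ is the least cable cost under the trench budget $t$. On $J=\Lambda\cap[0,1]$ we have $0\le f_k(t)\le Rt\le2$. Also $1\le\nu(J)\le2$, and
$$f_{k+1}(t)=\min\{f_k(t),\;f_k(t-w_{k+1})+\rho_{k+1}\}.\tag{7}$$

**Lemma 4.2.** *Let $\eta=\lambda+(\log k)/k$. As $k\to\infty$, the function $f_k(t)-Rt$ takes $\Omega_P(1/\eta)$ distinct values on $J$, uniformly in $S_0$ and $R$.*

*Proof.* The first step uses subset sums of items of small reduced cost, following Lueker (1982, 1998). On its own it would lose a logarithmic factor. The second step removes this loss.

*Step 1: $f_k$ is small on a set of measure $1/2$.* Let $D\ge2$ be a constant, chosen below. We may assume $D\eta\le2$, since otherwise one value suffices. Call an item *cheap* if $\rho_i<D\eta$. By (6), whp at least $\alpha D\log k$ of the first $k$ items are cheap. Moreover, the law of $w_i$ for a cheap item is at least $\alpha_0\nu$ on $[-1,1]$. Neither $\alpha$ nor $\alpha_0>0$ depends on $D$.

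Start with $I=\Lambda\cap[0,\eta]$. Then $\nu(I)\ge\eta\ge1/k$, and $f_0\le2\eta$ on $I$. For successive cheap items, replace $I$ by $I\cup((I+w_i)\cap J)$. The gain in measure is at most $\nu(I)$. By Fubini's theorem, its conditional mean is at least $\alpha_0\nu(I)\nu(J\setminus I)$.

While $\nu(I)\le1/2$, the measure thus grows by a factor of at least $1+\alpha_0/4$ with conditional probability at least $\alpha_0/4$. Whp it reaches $1/2$ within $C_1\log k$ steps, where $C_1$ depends only on $\alpha_0$. Choose $D$ so that whp this many cheap items exist. Each step raises the bound on $f_k$ over $I$ by at most $D\eta$. So for $a=C_2\eta\log k$ with a suitable constant $C_2$, the set
$$J_a=\{t\in J:f_k(t)\le a\}$$
has measure at least $1/2$ whp.

*Step 2: $f_k$ is nearly constant on $J_a$.* Add one more item and fix $t\in J$. Call item $i\le k+1$ *pivotal* if $f_{k+1}(t)\le a$ and deleting item $i$ increases this value. An optimal selection contains all pivotal items, so their values $\rho_i$ sum to at most $a$. Their number is therefore at most
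$$a/\eta+|\{i\le k+1:\rho_i\le\eta\}|.$$
By (6) and $\log k\le k\eta$, this has expectation $O(k\eta)$. By symmetry, item $k+1$ is pivotal with probability $O(\eta)$.

On the other hand, (7) shows that item $k+1$ is pivotal whenever $t\in J_a$, $t'=t-w_{k+1}\in J$ and $\rho_{k+1}<f_k(t)-f_k(t')$. Hence (6) gives
$$\mathbb E\Big[\mathbf 1_{\{t\in J_a\}}\int_J\big(f_k(t)-f_k(t')-\lambda\big)_+\,\nu(dt')\Big]\le C\eta.$$
Integrate over $t$, and use $\lambda\le\eta$ and the symmetry between $t$ and $t'$. We obtain
$$\mathbb E\iint_{J_a\times J_a}|f_k(t)-f_k(t')|\,\nu(dt)\nu(dt')\le C\eta.$$

*Step 3: counting values.* Given $\xi>0$, there is a constant $C_3$ such that for large $k$, with probability at least $1-\xi$, the double integral is at most $C_3\eta$ and $\nu(J_a)\ge1/2$. For some $t'$ the inner integral is then at most $2C_3\eta$. So the set
$$\{t\in J_a:|f_k(t)-f_k(t')|\le8C_3\eta\}$$
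has measure at least $1/4$. Since $R\ge1$, its intersection with one level set of $f_k(t)-Rt$ lies in an interval of length $16C_3\eta$. Such an interval has measure at most $(16C_3+1)\eta$. There are therefore at least $1/(4(16C_3+1)\eta)$ level sets. ∎

### 4.2 Disjoint Windows

*Proof of Theorem 4.1.* Replacing $X_j$ by $-X_j$ only translates (4). Do this whenever $w_j<0$. For $w_j>0$, put $R_j=-1-s_j/w_j$, so that
$$F_R(X_j)=w_j(R-R_j).$$
Order these indices by decreasing $R_j$, breaking ties with independent uniform labels.

Call $j$ *special* if $w_j\in(1,2]$ and $R_j\in[1,2]$. The second condition means $s_j\in[-3w_j,-2w_j]$. Both intervals have $\nu$-measure at least $1/2$. By (5), whp at least $\alpha m$ indices are special.

Let $y_R$ be the minimizer of $F_R$ on $Y_0$ with the least trench cost. This trench cost is nonincreasing in $R$. For special $j$, put
$$P_j=y_{R_j}+\sum_{i\text{ before }j}X_i+\sum_{i:\,w_i=0,\ s_i<0}X_i.$$
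The point $P_j$ minimizes $F_{R_j}$ on (4). If $j$ precedes another special index $j'$, the trench cost of $P_{j'}$ exceeds that of $P_j$ by at least $w_j>1$. The closed unit windows starting at the trench costs of the points $P_j$ are therefore disjoint.

A non-dominated point in the window of $P_j$ has at most the cable cost of $P_j$. Its value of $F_{R_j}$ exceeds the minimum by at most $R_j\le2$, so it is nearly supported.

Fix $j$, condition on $X_j$ and its label, and suppose that $j$ is special. Put $R=R_j$. For $i\ne j$, let $\tilde X_i=-X_i$ if $X_i$ is a summand of $P_j$, and $\tilde X_i=X_i$ otherwise. This choice depends only on $X_i$ and its label, so the $\tilde X_i$ are i.i.d. After translation by $-P_j$, the set (4) becomes
$$\big(Y_0-y_R+\{0,X_j\}\big)+\sum_{i\ne j}\{0,\tilde X_i\}.$$

In the coordinates of Section 4.1, the first summand is an admissible set $S_0$. An original pair $(w,s)$ gives an item with $\rho=|s+(1+R)w|$. If $s+(1+R)w>0$, the first coordinate of this item is $w$. Also, $|w|\le1$ and $0<s+(1+R)w<2$ imply $|s|\le5$. Integrating (5) over $s$ now gives both parts of (6).

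Apply Lemma 4.2 with $k=m-1$. Each value of $f_k(t)-Rt$ on $J$ corresponds to a different non-dominated point in the window of $P_j$. Thus for every $\xi>0$ there is $\alpha_\xi>0$ such that this window contains at least $\alpha_\xi/\eta$ non-dominated points with conditional probability at least $1-\xi$.

The expected number of special indices for which this fails is at most $\xi m$. By Markov's inequality, at least $\alpha m/2$ windows succeed with probability at least $1-2\xi/\alpha-o(1)$. Since $\xi$ is arbitrary, the theorem follows. ∎

*Proof of the lower bound in Theorem 2.1.* Let $\xi>0$. By Lemmas 3.3 and 3.5, the $\lambda$-model has $m\ge\kappa'n$ blades with probability at least $1-\xi-o(1)$. Condition as at the end of Section 3, and apply Theorem 4.1 and Corollary 3.7. With probability at least $1-2\xi-o(1)$,
$$|Y_N|\ge\frac{\alpha n}{\lambda+(\log n)/n}\ge\frac\alpha2\min\Big\{Q,\frac{n^2}{\log n}\Big\},$$
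where $\alpha$ depends only on $\xi$. Lemma 2.4 transfers this to $\mathcal G(n,p,K)$. ∎

## 5 Concluding Remarks

Asymptotically, raising the density of a random instance acts like a change of the unit of cost. With continuous costs, the non-dominated set shrinks in extent but the law of its cardinality is unchanged. With integer costs, it spans $\Theta_P(K/p)$ possible trench values and occupies a positive proportion of them, as long as $n\le K/p\le n^2/\log n$. This gives a mechanism for the decrease observed by Löhken and Stiglmayr, although our asymptotic bounds do not predict the counts at their instance sizes.

The $\epsilon$-constraint method solves one scalarization per non-dominated point, up to an additive constant. Theorem 2.1 therefore also gives the order of its number of iterations in this range. Theorem 2.2 shows that, for continuous costs, weighted sums find only a vanishing fraction of the points.

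For $K/p\gg n^2/\log n$, our bounds differ by a factor of at most $\log n$, and the exact order remains open. It is also open whether $p|Y_N|/K$ converges to a constant for $n\ll K/p\ll n^2/\log n$.
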